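# A Short Proof of the Bias, Variance and MISE Expansions for Birnbaum-Saunders and Lognormal Kernel Estimators

Claude

*Autonomous unpublished manuscript*

Jin and Kawczak (2003) gave expansions for the bias, variance and mean integrated squared error (MISE) of the Birnbaum-Saunders (BS) and lognormal (LN) kernel density estimators. We give one short proof for both kernels, for an i.i.d. sample from any density that is twice continuously differentiable on $(0,\infty)$. The MISE expansion requires in addition that its two leading integrals be finite, which the original assumptions imply. Two constants in the original paper, those of the BS variance and of the optimal LN MISE, are incorrect, and we prove the corrected formulas.

*Key Words:* Birnbaum-Saunders kernel; Lognormal kernel; Durations; Mean integrated squared error.

*JEL Classification Numbers:* C13, C14, C41.

## 1. INTRODUCTION

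Waiting times between trades are non-negative, and many of them are short. A symmetric kernel applied to such data puts weight on the negative axis. Chen (2000) avoided this with gamma kernels, and Scaillet (2004) with inverse and reciprocal inverse Gaussian kernels. Jin and Kawczak (2003), hereafter JK, added the BS and LN kernels. Their main result is the expansion of the bias and variance of these estimators, with the resulting MISE and optimal bandwidth.

JK make four separate calculations. These use the mean and variance of each kernel, rewrite each squared kernel through another member of its family, and expand three weighted versions of the density. The remainders are obtained at a fixed point and then integrated without further argument.

Larger families of kernels were later studied by Marchant et al. (2013), Igarashi and Kakizawa (2014), Igarashi (2016) and Kakizawa (2018). The shortest derivation for both kernels that we know, and the closest in purpose to ours, is that of Hoffmann and Jones (2015). They replace each kernel by a normal density with the same mean and variance, and apply a Taylor series expansion for shifted balloon estimators. This gives the right constants, but neither the error of the replacement nor the integral of the remainder is bounded.

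Our proof rests on two observations.

1. Each kernel is exactly the density of $xe^W$, where $W$ is an odd function of one standard normal variable and does not depend on $x$. The pointwise bias and variance then take one application of dominated convergence each.
2. The pointwise remainders need not be integrated. Fatou's lemma bounds the integrated errors from below, and rescaling $x$ bounds them from above with the same constants.

The proof therefore needs no formula for the mean or variance of a kernel, no auxiliary kernel, no normal approximation, and no remainder estimate that is uniform in $x$.

The ingredients are classical, and our contribution is to combine them for these estimators. The normal representation of the BS law is due to Birnbaum and Saunders (1969), and its hyperbolic sine form to Rieck and Nedelman (1991). Multiplicative smoothing underlies the estimators of Comte and Genon-Catalot (2012) and Geenens (2017). We discard the kernel's tail as in Parzen (1962). The upper bounds adapt the usual ones for convolution kernels (Tsybakov (2009), Section 1.2), and lower bounds by Fatou's lemma are familiar from the $L_1$ theory (Devroye and Györfi (1985)).

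### 1.1. Outline of paper

Section 2 states the results and compares them with the statements in JK. Section 3 evaluates them for two densities, and Section 4 concludes. The Appendix proves the three propositions.

## 2. BS AND LN KERNEL ESTIMATORS

Let $X,X_1,\dots,X_n$ be independent with density $f$ on $(0,\infty)$. For $x,s>0$ and a bandwidth $b>0$, the kernels are

$$K_{BS}(x,s)=\frac{1}{2\sqrt{2\pi b}}\left(\sqrt{\frac1{xs}}+\sqrt{\frac{x}{s^3}}\right)\exp\left[-\frac1{2b}\left(\frac sx-2+\frac xs\right)\right], \tag{1}$$

$$K_{LN}(x,s)=\frac{1}{s\sqrt{8\pi\ln(1+b)}}\exp\left[-\frac{(\ln s-\ln x)^2}{8\ln(1+b)}\right]. \tag{2}$$

With $K$ denoting either one, the estimator is $\hat f(x)=n^{-1}\sum_{i=1}^nK(x,X_i)$. Its MISE is $IB+IV$, where

$$IB=\int_0^\infty \mathrm{Bias}^2[\hat f(x)]\,dx,\qquad IV=\int_0^\infty \mathrm{Var}[\hat f(x)]\,dx .$$

All limits are taken as $b\to0$. The bias and $n$ times the variance do not depend on $n$, so no relation between $n$ and $b$ is needed. The propositions use only the first of JK's three assumptions:

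**(A1)** $f$ is twice continuously differentiable on $(0,\infty)$.

In particular, $f$ and its derivatives may be unbounded. Put $\kappa=1$ for BS and $\kappa=4$ for LN, and let

$$Lf(x)=xf'(x)+x^2f''(x),\qquad A=\int_0^\infty\frac{f(x)}x\,dx,\qquad B=\int_0^\infty [Lf(x)]^2dx .$$

Both $A$ and $B$ lie in $(0,\infty]$. Indeed, $B=0$ would force $f(x)=c_0+c_1\ln x$, which is not a density.

**PROPOSITION 2.1 (Bias).** *Under (A1), for each $x>0$,*

$$\mathrm{Bias}[\hat f(x)]=\frac{\kappa}{2}\,b\,Lf(x)+o(b). \tag{3}$$

**PROPOSITION 2.2 (Variance).** *Under (A1), for each $x>0$,*

$$\mathrm{Var}[\hat f(x)]=\frac{1}{2\sqrt{\kappa\pi}}\,n^{-1}b^{-1/2}x^{-1}f(x)+o(n^{-1}b^{-1/2}). \tag{4}$$

**PROPOSITION 2.3 (Integrated errors).** *Under (A1), whether the limits are finite or infinite,*

$$b^{-2}IB\to\frac{\kappa^2B}{4},\qquad nb^{1/2}IV\to\frac{A}{2\sqrt{\kappa\pi}}. \tag{5}$$

Adding (4) to the square of (3) gives the mean squared error

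$$MSE[\hat f(x)]=\frac{\kappa^2b^2}{4}[Lf(x)]^2+\frac{f(x)}{2nx\sqrt{\kappa\pi b}}+o(b^2+n^{-1}b^{-1/2}). \tag{6}$$

If $A$ and $B$ are finite, (5) gives

$$MISE=\frac{\kappa^2b^2}{4}B+\frac{A}{2n\sqrt{\kappa\pi b}}+o(b^2+n^{-1}b^{-1/2}). \tag{7}$$

In that case the minimizer of the two leading terms, and the error it attains as $n\to\infty$, are

$$b^*=\frac1\kappa\left(\frac{A}{2\sqrt\pi\,B}\right)^{2/5}n^{-2/5},\qquad MISE^*\sim\frac54B^{1/5}\left(\frac{A}{2\sqrt\pi}\right)^{4/5}n^{-4/5}. \tag{8}$$

The weighted arithmetic-geometric mean inequality gives $MISE\ge\frac54(4\,IB)^{1/5}IV^{4/5}$. By (5), no sequence $b_n\to0$ improves asymptotically on (8). For the same reason, if $A$ or $B$ is infinite, then $n^{4/5}MISE\to\infty$ along every such sequence.

*Note 1 (Assumptions).* JK's assumptions imply that $A$ and $B$ are finite, so (3)–(8) cover every density they allow. Their (A2) requires $xf'$ and $x^2f''$ to be square integrable, which gives $B<\infty$. Their (A3) requires, near the origin,

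$$\tfrac3{16}f-\tfrac14xf'+\tfrac14x^2f''=O(x^{1/2})\ \ \text{(BS)},\qquad 2f-2xf'+x^2f''=O(x)\ \ \text{(LN)}.$$

This says that $(x^{-r}f)''=O(x^{-2})$, with $r=1/2$ and $r=1$ respectively. Integrating twice gives $f(x)=O(x^r\ln(1/x))$ as $x\downarrow0$, and hence $A<\infty$.

*Note 2 (Constants).* Formulas (3)–(8) agree with JK except in two respects.

(a) JK's equation (15) has the BS variance constant $1/\sqrt{2\pi}$. By (4), this is false wherever $f(x)>0$. The correct constant is $1/(2\sqrt\pi)$, which also appears in Table 2 of Hoffmann and Jones (2015). The slip is in the two constants following JK's (A.13), where $8\pi$ should be $16\pi$. It carries over to their (17), (19), (21), (23) and (25).

(b) The factor $5/2^{3/5}$ in JK's equation (26) should be $5/2^{6/5}$, as substituting their (24) into their (22) confirms.

After these corrections, the two estimators have the same optimal MISE to first order.

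## 3. APPLICATION TO TWO DURATION DENSITIES

JK simulate from the Burr density $f(x)=3x^2/(1+x^3)^2$. With $u=x^3/(1+x^3)$ we have $du=f\,dx$ and $Lf=(4-42u+54u^2)f$. Beta integrals give

$$A=\int_0^1u^{-1/3}(1-u)^{1/3}du=\frac{2\pi}{3\sqrt3},$$

$$B=3\int_0^1u^{2/3}(1-u)^{4/3}(4-42u+54u^2)^2du=\frac{32\pi}{9\sqrt3}.$$

Hence $b^*=\kappa^{-1}\left[3/(32\sqrt\pi\,n)\right]^{2/5}$.

The exponential density $f(x)=e^{-x}$ satisfies (A1) and has $B<\infty$, but $A=\infty$. The pointwise formulas hold at every $x>0$, yet no sequence $b_n\to0$ gives either estimator a MISE that is $O(n^{-4/5})$.

## 4. CONCLUSION AND OUTLOOK

One change of variable gives the bias and variance of both estimators for every twice continuously differentiable density on $(0,\infty)$. Matching upper and lower bounds then give the integrated errors. Within this class, the MISE rate $n^{-4/5}$ is attainable with vanishing bandwidths exactly when $A$ and $B$ are finite. The upper bounds use the fact that $x$ is a scale parameter of the kernel. Kernels without this property, such as Chen's gamma kernels, would need a further argument.

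## APPENDIX

**A common form for the kernels.** Set

$$\psi(w)=2\sinh(w/2),\ \ h^2=b\quad\text{(BS)};\qquad \psi(w)=w,\ \ h^2=4\ln(1+b)\quad\text{(LN)},$$

with $h>0$. Then $h^2\sim\kappa b$, and we may assume $h^2\le1/2$. In both cases $\psi$ is odd and $\psi'\ge\psi'(0)=1$. The function $\rho(w)=e^{-w}\psi'(w)$ satisfies $\rho(0)=1$ and $0<\rho(w)\le e^{2|w|}$.

Let $Z$ be standard normal with density $\phi$, and put $W=\psi^{-1}(hZ)$. The properties of $\psi$ give

$$E[W]=0,\qquad |W|\le h|Z|,\qquad W/h\to Z\ \text{ pointwise as } h\to0. \tag{A.1}$$

Putting $s=xe^w$ in (1) or (2), we find

$$K(x,xe^w)=\frac{\rho(w)}{hx}\,\phi\!\left(\frac{\psi(w)}h\right). \tag{A.2}$$

Thus $K(x,s)\,ds=\phi(z)\,dz$ for $z=\psi(w)/h$, and

$$E[K(x,X)]=E[f(xe^W)],\qquad hE[K^2(x,X)]=x^{-1}E[\phi(Z)\rho(W)f(xe^W)]. \tag{A.3}$$

***Proof of Propositions 2.1 and 2.2.*** Fix $x>0$. For $|w|>1$, (A.2) gives

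$$K(x,xe^w)\le\frac{e^{2|w|}\phi(w/h)}{hx}\le\frac{e^2\phi(1/h)}{hx}=o(h^2),$$

because $|\psi(w)|\ge|w|$ and $2v-v^2/(2h^2)$ decreases for $v\ge1$. Since $f$ integrates to one, the range $|w|>1$ contributes $o(h^2)$ to each identity in (A.3). At that cost we may replace $f(xe^W)$ there by $g(W)$, where

$$g(w)=f(xe^w)\,\mathbf 1\{|w|\le1\}.$$

*Bias.* The second derivative of $w\mapsto f(xe^w)$ is $Lf(xe^w)$. By Taylor's theorem,

$$g(w)=f(x)+xf'(x)\,w+w^2q(w),$$

where $q$ is continuous on $[-1,1]$ and $q(0)=\frac12Lf(x)$. Outside that interval $|q|\le f(x)+x|f'(x)|$, so $q$ is bounded. By (A.1) and dominated convergence, with dominating variable $Z^2\sup|q|$,

$$h^{-2}\,\mathrm{Bias}[\hat f(x)]=E[(W/h)^2q(W)]+o(1)\to\tfrac12Lf(x). \tag{A.4}$$

*Variance.* We have $n\mathrm{Var}[\hat f(x)]=E[K^2(x,X)]-(E[K(x,X)])^2$, and the last term is $O(1)$ by (A.4). The function $\rho g$ is bounded and continuous at $0$, and $E[\phi(Z)]=\int\phi^2=1/(2\sqrt\pi)$. Dominated convergence gives

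$$nh\,\mathrm{Var}[\hat f(x)]=x^{-1}E[\phi(Z)\rho(W)g(W)]+o(1)\to\frac{f(x)}{2\sqrt\pi\,x}. \tag{A.5}$$

As $h^2\sim\kappa b$, these limits are (3) and (4). ∎

***Proof of Proposition 2.3.***

*Lower bounds.* Fatou's lemma, applied to the square of (A.4) and to (A.5), gives

$$\liminf h^{-4}IB\ge\frac B4,\qquad \liminf nh\,IV\ge\frac{A}{2\sqrt\pi}. \tag{A.6}$$

It remains to prove each matching upper bound when its constant is finite.

*Upper bound for the variance.* For every $w$ we have $\int_0^\infty x^{-1}f(xe^w)\,dx=A$. Bound the variance by the second moment and integrate (A.3) using Tonelli's theorem:

$$nh\,IV\le A\,E[\phi(Z)\rho(W)]\to\frac{A}{2\sqrt\pi}. \tag{A.7}$$

The convergence is dominated by $e^{2|Z|}$.

*Upper bound for the bias.* By (A.3), $E[W]=0$ and Taylor's formula with integral remainder,

$$\mathrm{Bias}[\hat f(x)]=E\left[W^2\int_0^1(1-t)\,Lf(xe^{tW})\,dt\right].$$

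The function $x\mapsto Lf(xe^v)$ has norm $e^{-v/2}\sqrt B$ in $L^2(0,\infty)$. Minkowski's integral inequality (the norm of an integral is at most the integral of the norm) and $|W|\le h|Z|$ therefore give

$$h^{-2}\sqrt{IB}\le\frac{\sqrt B}{2}\,E\left[Z^2e^{h|Z|/2}\right]\to\frac{\sqrt B}{2}. \tag{A.8}$$

The convergence is dominated by $Z^2e^{|Z|}$. Since $h^2\sim\kappa b$, (A.6)–(A.8) prove (5). ∎
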